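# A Short Proof of Sharpness for a Model Combining Equity and Utilitarianism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hooker and Williams gave a mixed integer/linear programming (MILP) model of a social welfare function that moves from a maximin to a utilitarian criterion as utility differences pass a threshold $\Delta$. Their main theorem is that the model is sharp: its continuous relaxation projects onto the convex hull of the set being modeled. This note gives a short proof that covers individuals and groups of arbitrary sizes at once. It rests on a comparison of two numbers and the fact that a cube is the convex hull of its vertices. As in the original theorem, utilities are nonnegative, their differences are bounded by a constant $M\ge\Delta\ge 0$, and no resource or policy constraints are present.

## 1 Introduction

A planner who attends only to the worst off may give up a great deal of total welfare, while one who attends only to the total may neglect the worst off. Williams and Cookson (2000) suggested a compromise for two persons, in which the criterion depends on how far apart their utilities lie. Hooker and Williams (2012) extended it to any number of persons or groups and modeled it with one binary variable for each. Their central result is that this small model is *sharp* in the sense of Jeroslow (1989), so that no formulation of the same set has a tighter linear relaxation in the original variables.

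Their argument works with valid inequalities. It derives a candidate description of the convex hull and then seeks to recover an arbitrary valid inequality from it. This involves a partition of the indices into three classes, two families of multipliers, and a flow on a complete directed graph. A second and longer calculation treats groups.

The proof given here works with points, and needs none of these devices. It writes each solution of the relaxation directly as a convex combination of feasible points. Section 2 states the problem, and Section 3 illustrates the idea for two persons. Section 4 proves correctness and sharpness for individuals and groups together, which gives Theorems 1–4 of Hooker and Williams. It also recovers their description of the convex hull. No earlier result about the model is assumed.

Later work on this welfare function includes the analysis of Gerdessen et al. (2018), a leximax extension by Chen and Hooker (2020), and the survey of Chen and Hooker (2023). I know of no proof of sharpness other than the original one. The correctness proof below is a condensed form of that of Hooker and Williams, and inequality (6) is a variant of their inequality $(p_i)$, derived afresh. The general technique is also well established. Averaging integer points to obtain a fractional one underlies randomized rounding (Raghavan and Thompson, 1987) and the convex hull proofs of Bertsimas et al. (1999) and Zuckerberg (2016). Envelopes determined by values at vertices are studied by Falk and Hoffman (1976) and Tawarmalani et al. (2013). The contribution here is the observation that a single cube, placed at the smallest utility, suffices for this model.

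## 2 Problem and Basic Approach

There are $m\geq 1$ groups. Group $i$ has size $n_i>0$, and each of its members receives utility $u_i$. The problem for individuals is the case $n_1=\cdots=n_m=1$. Fix constants $0\le\Delta\le M$, and write

$$u_{\min}=\min_i u_i,\qquad N=\sum_i n_i,\qquad C=(N-1)\Delta .$$

The social welfare function is

$$F(u)=C+\sum_i n_i\max\{u_{\min},\,u_i-\Delta\}. \tag{1}$$

Hooker and Williams write the maximum in the equivalent form $u_{\min}+(u_i-u_{\min}-\Delta)^+$. The form used in (1) appears, for individuals, in Chen and Hooker (2022). The set to be modeled is the hypograph

$$H=\{(u,z)\;:\; z\le F(u),\ \ u\ge 0,\ \ u_j-u_i\le M\text{ for all }i,j\}. \tag{2}$$

Every allocation $u$ in (2) lies in the cube $[t,t+M]^m$, where $t=u_{\min}$. The approach is to find an affine function that bounds the relaxation from above at $u$ and is no larger than $F$ at the vertices of this cube.

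## 3 Two-person Problem

Take $m=2$ and $n_1=n_2=1$. By symmetry, suppose that $u=(t+Mp,\,t)$ with $t\ge0$ and $0\le p\le 1$. Then

$$F(u)=2t+\max\{\Delta,\,Mp\}.$$

As $p$ runs from 0 to 1, welfare is first constant and then rises. The chord joining the two ends of this graph has height

$$(1-p)F(t,t)+pF(t+M,t)=2t+\Delta+(M-\Delta)p .$$

Every point on or directly below the chord is a convex combination of two points of $H$. So the relaxation of a correct model is sharp provided that it never rises above such a chord. The general proof replaces the segment with a cube, and the chord with an affine function having one term $(M-\Delta)p_i$ per person.

## 4 Many-person and Many-group Problem

### 4.1 Mixed Integer Formulation

The model of Hooker and Williams is

$$\begin{aligned}
& z\le C+\sum_i n_iv_i && (a)\\
& u_i-\Delta\le v_i\le u_i-\Delta\delta_i,\quad\text{all } i && (b)\\
& w\le v_i\le w+(M-\Delta)\delta_i,\quad\text{all } i && (c)\\
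& u_i\ge 0,\quad \delta_i\in\{0,1\},\quad\text{all } i.
\end{aligned}\tag{3}$$

Its continuous relaxation allows $0\le\delta_i\le1$. In any solution of the relaxation, (b) and (c) give $w\le v_i\le u_i\le v_i+\Delta\le w+M$ for all $i$. Hence

$$w\le u_{\min}\qquad\text{and}\qquad u_i\le u_{\min}+M\ \text{ for all } i. \tag{4}$$

**Theorem 1** *If $0\le\Delta\le M$, the feasible set of (3) projects onto $H$ in $(u,z)$-space.*

*Proof.* Given $(u,z)\in H$, set $w=u_{\min}$ and

$$(v_i,\delta_i)=\begin{cases}(u_{\min},\,0)&\text{if } u_i-\Delta\le u_{\min},\\ (u_i-\Delta,\,1)&\text{otherwise.}\end{cases}$$

Then (b) and (c) hold because $u_{\min}\le u_i\le u_{\min}+M$, and (a) reads $z\le F(u)$.

Conversely, take a solution of (3). By (4), its utilities differ by at most $M$. If $\delta_i=0$ then $v_i=w\le u_{\min}$, and if $\delta_i=1$ then $v_i=u_i-\Delta$. Thus (a) implies $z\le F(u)$. $\square$

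The condition $M\ge\Delta$ is implicit in the original paper and cannot be dropped. If $M<\Delta$ and $m\ge2$, then (3) admits $u=(\Delta,0,\ldots,0)$ with $v=\delta=0$ and $w=0$, although $u_1-u_2>M$.

### 4.2 Proof of Sharpness

Let $P$ be the projection of the continuous relaxation of (3) onto $(u,z)$-space.

**Theorem 2** *If $0\le\Delta\le M$, then $P=\operatorname{conv}H$. That is, model (3) is sharp for any number of groups of any sizes.*

*Proof.* The set $P$ is convex and contains $H$ by Theorem 1, so it contains $\operatorname{conv}H$. For the reverse inclusion, take a solution $(u,z,v,w,\delta)$ of the relaxation and put $t=u_{\min}\ge0$. By (4), we have $w\le t$ and can write

$$u=t\mathbf 1+Mp\quad\text{with } p\in[0,1]^m, \tag{5}$$

where $\mathbf 1$ is the all-ones vector.

*Part I.* For each $i$,

$$v_i\le t+(M-\Delta)p_i. \tag{6}$$

Indeed, if $\delta_i\le p_i$ this follows from (c) and $w\le t$. If $\delta_i\ge p_i$, then (b) gives $v_i\le t+Mp_i-\Delta p_i$. Substituting (6) in (a) yields $z\le L(p)$, where $L$ is the affine function

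$$L(x)=C+\sum_i n_i\bigl(t+(M-\Delta)x_i\bigr).$$

*Part II.* Let $x\in\{0,1\}^m$ and $y=t\mathbf 1+Mx$. The coordinates of $y$ are nonnegative and differ by at most $M$. The term $\max\{y_{\min},\,y_i-\Delta\}$ is at least $t$ when $x_i=0$, and at least $t+M-\Delta$ when $x_i=1$. Hence $F(y)\ge L(x)$. With $s=L(p)-z\ge0$, the affine map

$$x\;\longmapsto\;\bigl(t\mathbf 1+Mx,\ L(x)-s\bigr)$$

therefore sends every vertex of $[0,1]^m$ into $H$. It sends $p$ to $(u,z)$. Since $p$ is a convex combination of the vertices, $(u,z)\in\operatorname{conv}H$. $\square$

### 4.3 Describing the Convex Hull

The same proof gives the inequality description of Hooker and Williams, which is system (12) in their paper for individuals and system (24) for groups.

**Corollary 3** *If $0\le\Delta\le M$ and $M>0$, then $\operatorname{conv}H$ is the solution set of*

$$\begin{aligned}
& z\le C+\frac{\Delta}{M}Nu_i+\Bigl(1-\frac{\Delta}{M}\Bigr)\sum_j n_ju_j,\quad\text{all } i\\
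& u_j-u_i\le M,\quad u_i\ge0,\quad\text{all } i,j.
\end{aligned}\tag{7}$$

*Proof.* The second line of (7) says that (5) holds with $t=u_{\min}\ge0$. The strongest inequality in the first line is one with $u_i=t$, and its right-hand side equals $L(p)$. Thus (5) and Part I show that every point of $P$ satisfies (7). Part II uses only (5), $t\ge0$ and $z\le L(p)$, so every solution of (7) lies in $\operatorname{conv}H=P$. $\square$

This argument also avoids a gap in the accepted manuscript of 18 November 2011, which is the version followed here. I have not compared it with the journal version. For $n$ individuals, Part II of that proof starts from a valid inequality $z\le au+b$ with $\sum_i a_i=n$ and concludes that $z\le au+(n-1)\Delta$ follows from (7). But for $n=2$ and $\Delta<M$, the inequality $z\le 2u_1+M$ is valid, while $z\le 2u_1+\Delta$ fails at the point $(u_1,u_2,z)=(0,M,M)$ of $H$. The calculation omits the constants contributed by the inequalities $u_j-u_i\le M$, as does the calculation for groups. The theorems themselves are true, as shown above.

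## 5 Conclusions

For $0\le\Delta\le M$, and before side constraints are added, sharpness of the Hooker–Williams model has an elementary explanation. A relaxed allocation is an average of allocations in which each group receives either $u_{\min}$ or $u_{\min}+M$. The relaxation never credits it with more than the average welfare of those allocations. Group sizes enter only as nonnegative multipliers of (6), which is why groups need no separate proof.
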